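# The smoothness threshold 5/6 for estimating the density of a sum of powers of two observations

Claude

*Autonomous unpublished manuscript*

**Abstract** The density $p$ of the sum of powers of two independent and identically distributed observations can be estimated at a point by a local U-statistic. The known conditions for the parametric rate involve the density of a single summand. We ask what is possible under conditions on $p$ alone. If $p$ is Hölder on the whole line with exponent greater than $5/6$, the estimator is root-$n$ consistent and asymptotically normal for suitable bandwidths. This fails for the exponent $5/6$, even if $p$ is infinitely differentiable near the point. We also determine the minimax rates over classes described by a local smoothness $\alpha>0$ and a global exponent $\gamma\le\alpha$ in $[-1,1]$, where negative $\gamma$ allow for poles. For $\gamma=5/6$ the parametric rate is missed by the factor $\sqrt{\log n}$. For $0\le\gamma\le1/2$ the rate does not depend on $\gamma$. The local U-statistic attains all these rates with a suitable kernel and bandwidth. The lower bounds rest on densities with a peak that is cancelled in $p$ by a bounded oscillation.

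**Keywords** Local U-statistic · convolution square · minimax rate · Hoeffding decomposition · oscillatory integral

**Mathematics Subject Classification** 62G07 · 62G20 · 42A85

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with common density $f$, let $\nu>0$, and write $g$ for the density of $Y_j=|X_j|^\nu$. We want to estimate the density $p=g*g$ of $Y_1+Y_2$ at a fixed point $z>0$. The estimator of Frees (1994) is
$$
\hat p_b(z)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}k_b(z-Y_i-Y_j),
$$
where $k_b(x)=k(x/b)/b$ and $b\to0$ is a bandwidth. We make the following standing assumption.

**(K)** *The kernel $k$ is bounded and measurable, vanishes outside $[-1,1]$, and has integral one.*

Estimators of this type can be $\sqrt n$-consistent; see Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007). The asymptotic variance is then $4\operatorname{Var}(g(z-Y_1))$, which is finite only if
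$$
\int_0^z g(z-y)g^2(y)\,dy<\infty. \tag{1.1}
$$

The work closest to ours is that of Schick and Wefelmeyer (2009a, b), who study cases in which (1.1) fails. They assume that the density $h$ of $|X_1|$ has bounded variation and that $h(0+)$ and $g(z-)$ are positive. For $\nu=2$ they find the rate $\sqrt{\log n/n}$. For $\nu>2$, and $p$ with smoothness $\alpha\ge\beta=1/\nu$ at $z$, they obtain the rate $n^{-\alpha/(2\alpha+1-2\beta)}$. They point out that this beats the rate $n^{-\alpha/(2\alpha+1)}$ of a kernel estimator based on direct observations from $p$.

In these results the bias is governed by $p$, while the variance is governed by an assumption on the summands. Yet the cause of the slow rate can be seen in $p$ as well, far away from $z$. At the origin, $p$ has a jump if $\nu=2$ and a pole if $\nu>2$. Is this always so? In other words, *does smoothness of $p$ on the whole line give the parametric rate, with no assumption on $g$?*

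The answer depends on whether the Hölder exponent exceeds $5/6$. For $0<\gamma\le1$ and a function $w$ on the real line, set
$$
[w]_\gamma=\sup_{x\in\mathbb R,\ 0<t\le1}t^{-\gamma}|w(x+t)-w(x)|.
$$

**Theorem 1** *Suppose $[p]_\gamma<\infty$ for some $5/6<\gamma\le1$. Let $nb\to\infty$ and $nb^{2\gamma}\to0$, say $b\sim n^{-3/5}$. Then, for every $z>0$, condition (1.1) holds and*
$$
\sqrt n\,(\hat p_b(z)-p(z))\xrightarrow{d}N\big(0,4\operatorname{Var}(g(z-Y_1))\big).
$$

**Theorem 2** *For every $z>0$ and $\nu>0$ there is a compactly supported density $f$ such that $[p]_{5/6}<\infty$ and $p$ is infinitely differentiable near $z$, but (1.1) fails and $n\operatorname{Var}(\hat p_b(z))\to\infty$ whenever $b\to0$.*

No other estimator improves on the threshold. By the *minimax rate* over a class of densities we mean the exact order of the smallest maximal root mean squared error among all estimators of $p(z)$.

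**Theorem 3** *Let $0<\gamma\le1$ and $L>0$. The minimax rate over all $f$ with $[p]_\gamma\le L$ is*
$$
\begin{cases}
n^{-2\gamma/(4\gamma+1)}, & 0<\gamma\le1/2,\\
n^{-4\gamma/(2\gamma+5)}, & 1/2\le\gamma<5/6,\\
\sqrt{\log n/n}, & \gamma=5/6,\\
n^{-1/2}, & 5/6<\gamma\le1.
\end{cases}
$$
*It is attained by $\hat p_b(z)$ with a suitable bandwidth.*

Every density $g$ on $(0,\infty)$ arises from some $f$. The value of $\nu$ therefore plays no role in these theorems, and they apply to the sum of two independent copies of any positive random variable with a density.

For the integrated squared error, Chesneau, Comte and Navarro (2013) obtain fast rates for convolutions of densities by Fourier methods. It is also known that a smooth convolution square can have a rough root. Körner (2008) constructs probability measures on sets of Hausdorff dimension $s\in(1/2,1)$ whose convolution square is Hölder with exponent $s-1/2$, and Chen and Seeger (2017) extend this to higher powers. These results concern the size of the support. Our problem requires instead the largest peaks that a root can have. To our knowledge, the threshold $5/6$ and the minimax rates given here are new.

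In Section 2 we separate the smoothness of $p$ at $z$ from its global regularity and state a general result that contains Theorem 3. Section 3 contains the proofs.

## 2 Results

We extend $[w]_\gamma$ to $-1\le\gamma\le0$ by
$$
[w]_\gamma=\sup_{x\in\mathbb R,\ 0<t\le1}t^{-1-\gamma}\int_x^{x+t}|w(y)|\,dy.
$$
Thus $[p]_0<\infty$ means that $p$ is essentially bounded. For $-1<\gamma<0$ we admit poles of order $|x|^\gamma$. Every density satisfies $[p]_{-1}\le1$.

Fix $\alpha>0$, $-1\le\gamma\le\min(1,\alpha)$, $L>0$ and $0<\delta\le z/100$. Write $\lfloor\alpha\rfloor$ for the largest integer strictly below $\alpha$. For a function $w$ with $\lfloor\alpha\rfloor$ derivatives on $(-\delta,\delta)$, set
$$
\mathcal N(w)=[w]_\gamma+\sup_{|t|<\delta}|w(t)|+\sup_{0<|t|<\delta}\frac{|w^{(\lfloor\alpha\rfloor)}(t)-w^{(\lfloor\alpha\rfloor)}(0)|}{|t|^{\alpha-\lfloor\alpha\rfloor}}.
$$
Let $\mathcal F$ be the class of all densities $f$ for which a version of $p$ satisfies $\mathcal N(p(z+\cdot))\le L$. The local part of this condition is the $\alpha$-smoothness used by Schick and Wefelmeyer (2009b). The global part replaces their assumptions on $h$. The upper restriction on $\delta$ is needed only for the lower bounds.

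The Hoeffding decomposition of the estimator is
$$
\hat p_b(z)=p*k_b(z)+2A(g*k_b)+U(k_b). \tag{2.1}
$$
Here $A(\psi)$ is the average of the variables $\psi(z-Y_j)-E[\psi(z-Y_j)]$. The term $U(k_b)$ is a degenerate U-statistic that is centered, is uncorrelated with $A(g*k_b)$, and satisfies
$$
E[U^2(k_b)]\le\frac{2}{n(n-1)}\,k_b^2*p(z). \tag{2.2}
$$
The bias and the bound (2.2) involve only $p$. The difficulty lies in the linear term, for which $nE[A^2(g*k_b)]$ is at most
$$
V(b)=\int g(z-y)(g*k_b(y))^2\,dy.
$$
Its growth is described by the exponent
$$
\kappa=\begin{cases}
(1-\gamma)/2, & -1\le\gamma\le0,\\
1/2, & 0\le\gamma\le1/2,\\
(5-6\gamma)/4, & 1/2\le\gamma\le5/6,\\
0, & 5/6\le\gamma\le1.
\end{cases}
$$

**Proposition 1** *There is a constant $C$ such that, for all $f\in\mathcal F$ and $0<b<\min(\delta,1/4)$, we have $V(b)\le Cb^{-\kappa}$ if $\gamma\ne5/6$, and $V(b)\le C\log(1/b)$ if $\gamma=5/6$.*

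Above the threshold, the same argument gives integrability of $g$ itself.

**Proposition 2** *If $[p]_\gamma<\infty$ for some $5/6<\gamma\le1$, then $g^3$ is integrable over bounded intervals.*

The next proposition is the basis of the lower bounds. Put $\rho=z/25$. Fix an even and infinitely differentiable density $\varphi$ with support in $[-\rho/4,\rho/4]$, and write $\varphi_b(x)=\varphi(x/b)/b$. We consider two kinds of peaks,
$$
S=b^\sigma\varphi_b,\qquad 0<b\le1,\quad 1/2\le\sigma\le2/3, \tag{2.3}
$$
and
$$
S=\sum_{i=1}^J2^{-i\sigma}\varphi_{2^{-i}},\qquad 1\le J\le\infty,\quad\sigma=2/3. \tag{2.4}
$$

**Proposition 3** *Let $S$ be of the form (2.3) or (2.4), and set $\tau=2\sigma-1/2$. There is an odd continuous real function $M$ with support in $[-10\rho,10\rho]$ and $\sup|M|\le C$ such that both $w=S*M$ and $w=S*S+M*M$ satisfy*
$$
\sup|w|+[w]_\tau\le C\qquad\text{and}\qquad\sup_{|x|\le\rho/4}|w^{(l)}(x)|\le C_l,\quad l=1,2,\dots
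$$
*The constants do not depend on $b$ or $J$.*

This explains the shape of $\kappa$. A peak (2.3) in $g$ at $z/2$ contributes a term of order $b^{3\sigma-2}$ to $V(b)$, so the critical value of $\sigma$ is $2/3$. The peak $S*S$ that it produces in $p$ has height of order $b^{2\sigma-1}$, which suggests the threshold $\gamma=1/3$. However, an odd function has a purely imaginary Fourier transform, and its convolution square can cancel this peak. What remains is smaller by the factor $b^{1/2}$, and this moves the threshold to $5/6$. The cancelling function has size $b^{\sigma-1/2}$. We need it to be bounded in order to keep $g$ nonnegative, which accounts for the elbow at $\gamma=1/2$.

We can now state the main result. Let
$$
r_n=n^{-\alpha/(2\alpha+\kappa)}\quad\text{if }\gamma\ne5/6,\qquad r_n=\sqrt{\log n/n}\quad\text{if }\gamma=5/6.
$$

**Theorem 4** *Suppose $\int x^ik(x)\,dx=0$ for $i=1,\dots,\lfloor\alpha\rfloor$, and let $b\sim n^{-1/(2\alpha+\kappa)}$. Then there are positive constants $c$ and $C$ such that, for large $n$,*
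$$
c\,r_n^2\le\inf_T\sup_{f\in\mathcal F}E[(T-p(z))^2]\le\sup_{f\in\mathcal F}E[(\hat p_b(z)-p(z))^2]\le C\,r_n^2,
$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

The parametric rate thus holds exactly for $\gamma>5/6$, however large $\alpha$ may be. Boundedness of $p$ already gives the rate $n^{-2\alpha/(4\alpha+1)}$, and global Hölder continuity with exponent up to $1/2$ does not improve it. For $\gamma=-1$ we get $n^{-\alpha/(2\alpha+1)}$. Observing the summands therefore gives a better rate than observing $n$ sums precisely when $\gamma>-1$.

If $h$ is bounded and $\nu>2$, then $p(x)\le Cx^{2\beta-1}$ for $x>0$. This corresponds to $\gamma=2\beta-1$ and $\kappa=1-\beta$. Schick and Wefelmeyer (2009b) have the smaller exponent $1-2\beta$ in place of $\kappa$. There is no conflict, because their assumptions allow $g$ a pole only at the origin, while our least favorable densities for $\gamma<0$ have two peaks whose locations add up to $z$.

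## 3 Proofs

We write $\|w\|$ for the sup-norm, $\|w\|_q$ for the $L_q$-norm, and $\tilde w(t)=\int e^{itx}w(x)\,dx$ for the Fourier transform. Constants $c$ and $C$ may change from line to line. They do not depend on $n$, $b$, $j$, $J$, or on the member of $\mathcal F$. If $\gamma>0$ and $[p]_\gamma\le L$, then
$$
p(x)\le\int_x^{x+1}p(y)\,dy+L\le1+L,\qquad x\in\mathbb R. \tag{3.1}
$$

The first lemma is a form of the Hardy–Littlewood inequality for Fourier transforms. We include a short proof.

**Lemma 1** *For a nonnegative measurable function $\phi$,*
$$
\iint\phi(s)\phi(t)\phi(-s-t)\,ds\,dt\le C\int|t|\phi^3(t)\,dt.
$$

*Proof.* Put $(t_1,t_2,t_3)=(s,t,-s-t)$ and $w_i=|t_i|^3/|t_1t_2t_3|$. Since $w_1w_2w_3=1$, the inequality between the geometric and arithmetic means bounds the integrand by $\frac13\sum_i\phi^3(t_i)w_i^{2/3}$. Permutations of $t_1,t_2,t_3$ preserve $ds\,dt$, so the three terms have the same integral. Finally,
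$$
\int w_1^{2/3}\,dt=|s|\int|u(1+u)|^{-2/3}\,du,
$$
and the last integral is finite. □

**Proof of Proposition 1.** First let $\gamma\le1/2$. If $Y_1$ and $Y_2$ lie in $[y-b,y+b]$, their sum lies in $[2y-2b,2y+2b]$. Hence, using (3.1) when $\gamma>0$,
$$
\Big(\int_{y-b}^{y+b}g(x)\,dx\Big)^2\le\int_{2y-2b}^{2y+2b}p(x)\,dx\le Cb^{1+\min(\gamma,0)}.
$$
This gives $\|g*k_b\|\le Cb^{-\kappa}$. Since $p\le L$ on $(z-\delta,z+\delta)$, we obtain
$$
V(b)\le\|g*k_b\|\;p*|k_b|(z)\le Cb^{-\kappa}.
$$

Now let $\gamma>1/2$, and put $G(y)=e^{-y}g(y)$. The function $P=G*G$ equals $e^{-x}p(x)$ and vanishes on the negative half-line. By (3.1) and $[p]_\gamma\le L$, we have $\|P(\cdot+u)-P\|_2\le Cu^\gamma$ for $0<u\le1$. Apply the Plancherel identity with $u=1/T$. Since $\tilde P=\tilde G^2$, and $|e^{itu}-1|\ge2\sin(1/2)$ for $T\le|t|\le2T$, we find
$$
\int_{T\le|t|\le2T}|\tilde G(t)|^4\,dt\le CT^{-2\gamma},\qquad T\ge1.
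$$
The Hölder inequality then yields
$$
\int_{T\le|t|\le2T}|t||\tilde G(t)|^3\,dt\le CT^{5/4}\,T^{-3\gamma/2}=CT^{(5-6\gamma)/4}. \tag{3.2}
$$

Let $K(x)$ be a multiple of $(\sin(x/2)/x)^2$ with $K\ge|k|$ and $\int K>0$. Its Fourier transform is bounded and vanishes outside $[-1,1]$. Set $H=G*K_b$. Only $-1<y<z$ contributes to $V(b)$. For these $y$ we have
$$
|g*k_b(y)|\le e^{z+1}H(y)\qquad\text{and}\qquad g(z-y)\le e^{z+1}G(z-y).
$$
Inserting the inversion formula for $H$, and applying Lemma 1 to the restriction of $|\tilde G|$ to $[-2/b,2/b]$, we obtain
$$
\begin{aligned}
V(b)&\le C\int G(z-y)H^2(y)\,dy\\
&\le C\iint_{|s|,|t|\le1/b}|\tilde G(s)\tilde G(t)\tilde G(s+t)|\,ds\,dt\\
&\le C\int_{|t|\le2/b}|t||\tilde G(t)|^3\,dt.
\end{aligned}\tag{3.3}
$$
Use $|\tilde G|\le1$ on $[-1,1]$ and sum (3.2) over $T=1,2,4,\dots$ up to $2/b$. This gives the asserted bounds. □

**Proof of Proposition 2.** The argument for (3.3), with $G(z-y)$ replaced by $H(y)$, gives
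$$
\|H\|_3^3\le C\int|t||\tilde G(t)|^3\,dt.
$$
The right-hand side is finite by (3.2), whose proof used only $[p]_\gamma<\infty$. As $b\to0$, the function $H$ converges in $L_1$ to a positive multiple of $G$. Fatou's lemma along a subsequence shows that $\|G\|_3$ is finite. □

**Proof of Theorem 1.** Let $\bar g=g\mathbf 1_{(0,z+1)}$. By Proposition 2 and the Hölder inequality, the integral in (1.1) is at most $\|\bar g\|_3^3<\infty$. For $b<1$ we also have
$$
nE[A^2(g*k_b-g)]\le\int g(z-y)(g*k_b-g)^2(y)\,dy\le\|\bar g\|_3\|\bar g*k_b-\bar g\|_3^2,
$$
and this tends to zero. The bias is $O(b^\gamma)=o(n^{-1/2})$. By (2.2) and (3.1), $nE[U^2(k_b)]=O(1/(nb))=o(1)$. Hence (2.1) gives
$$
\hat p_b(z)-p(z)=2A(g)+o_P(n^{-1/2}),
$$
and the central limit theorem applies. □

For Proposition 3 we use oscillations with quadratic phase. That such phases lower the sup-norm by the square root of the frequency is a classical device, familiar from the Hardy–Littlewood series; see Zygmund (1959, Chapter V). We need van der Corput's lemma in the following form (Stein 1993, Section VIII.1.2). If $\theta$ is real and smooth with $|\theta''|\ge\rho$ on a compact interval, and $\psi$ is smooth and supported in that interval, then
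$$
\Big|\int\psi(s)e^{iT\theta(s)}\,ds\Big|\le C(\rho T)^{-1/2}\|\psi'\|_1.
$$

**Lemma 2** *Let $T\ge1$ and $1/2\le|\lambda|\le2$. Let $\psi$ be infinitely differentiable with support in $\{1/2\le|s|\le2\}$, and set*
$$
W(x)=\int\psi(t/T)\exp\big(i\lambda\rho\,t|t|/T-itx\big)\,dt.
$$
*Then, for $l=0,1,\dots$,*
$$
\|W^{(l)}\|\le CT^{l+1/2}, \tag{3.4}
$$
$$
|W^{(l)}(x)|\le CT^{-1}(1+|x|)^{-2}\qquad\text{if }|x|\le\rho/4\text{ or }|x|\ge9\rho. \tag{3.5}
$$
*The constants depend only on $\rho$, $l$, and bounds for finitely many derivatives of $\psi$.*

*Proof.* The substitution $t=Ts$ gives
$$
W^{(l)}(x)=T^{l+1}\int(-is)^l\psi(s)e^{iT\theta(s)}\,ds,\qquad\theta(s)=\lambda\rho s|s|-sx.
$$
On each of the intervals $[-2,-1/2]$ and $[1/2,2]$, the derivative $\theta''$ is constant and $\rho\le|\theta''|\le4\rho$. Van der Corput's lemma gives (3.4).

On these intervals we also have $\theta'(s)=2\lambda\rho|s|-x$, and the first term has modulus between $\rho/2$ and $8\rho$. For $x$ as in (3.5) it follows that $|\theta'|\ge c(1+|x|)$. Integrating by parts $l+2$ times bounds the integral by $C(T(1+|x|))^{-l-2}$, which gives (3.5). □

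**Proof of Proposition 3.** The function $S$ is even, and its $L_1$-norm is bounded uniformly. For $1/2\le|s|\le2$ and $u>0$, the $l$-th derivative of $s\mapsto\tilde\varphi(us)$ is bounded by $C_l\min(1,1/u)$. Consequently,
$$
\Big|\frac{d^l}{ds^l}\tilde S(2^js)\Big|\le C_l\,a_j,\qquad 1/2\le|s|\le2,\quad j\ge0.
$$
Here $a_j=b^\sigma\min(1,2^{-j}/b)$ in case (2.3). In case (2.4) we can take $a_j=2^{-j\sigma}$, because $\sum_i2^{-i\sigma}\min(1,2^{i-j})\le C2^{-j\sigma}$. In both cases,
$$
a_j\le2^{-j\sigma}\qquad\text{and}\qquad\sum_{j\ge0}2^{j/2}a_j\le C. \tag{3.6}
$$
In case (2.3) the last sum is of order $b^{\sigma-1/2}$, so this is where $\sigma\ge1/2$ is used.

Choose a real, even, infinitely differentiable $\chi$ with support in $\{1/2\le|s|\le2\}$ such that the functions $\chi_j(t)=\chi(2^{-j}t)$ satisfy $\sum_{j\ge0}\chi_j^2(t)=1$ for $|t|\ge1$. Set $\theta_j(t)=\rho2^{-j}t|t|$, and define $M_j$ by
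$$
\tilde M_j=i\sqrt2\,\tilde S\,\chi_j\sin\theta_j.
$$
This transform is odd and purely imaginary, so $M_j$ is odd and real. Moreover, $M_j/a_j$ is a linear combination of two functions $W$ as in Lemma 2, with $T=2^j$ and $\lambda=\pm1$. Their amplitude is $\psi(s)=\chi(s)\tilde S(2^js)/a_j$, and each of its derivatives is bounded uniformly in $j$, $b$ and $J$. By (3.4) to (3.6), the series $M_*=\sum_jM_j$ converges uniformly and in $L_1$, and
$$
\|M_*\|+\|M_*\|_1\le C,\qquad\sup_{|x|\ge9\rho}|M_*^{(l)}(x)|\le C_l. \tag{3.7}
$$

We have $\theta_{j+1}=\theta_j/2$, and $\chi_j\chi_{j'}=0$ if $|j-j'|\ge2$. The product formulas for the sine therefore give
$$
\begin{aligned}
\tilde S^2+\tilde M_*^2={}&\tilde S^2\Big(1-\sum_j\chi_j^2\Big)\\
&+\sum_j\tilde S^2\Big(\chi_j^2\cos(2\theta_j)+2\chi_j\chi_{j+1}\big(\cos(3\theta_j/2)-\cos(\theta_j/2)\big)\Big).
\end{aligned}
$$
We also have
$$
\tilde S\tilde M_*=\sum_ji\sqrt2\,\tilde S^2\chi_j\sin\theta_j.
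$$

The function $\tilde S^2(1-\sum_j\chi_j^2)$ is bounded and vanishes outside $[-1,1]$. Its inverse transform therefore has bounded derivatives of all orders. In either of the two series, let $w_j$ be the inverse transform of the $j$-th term. Then $w_j/a_j^2$ is a linear combination of at most six functions as in Lemma 2, with $T=2^j$ and $|\lambda|\in\{1/2,1,3/2,2\}$. From (3.4) and (3.6) we get
$$
\|w_j^{(l)}\|\le C_l\,2^{j(l+1/2-2\sigma)}=C_l\,2^{j(l-\tau)}.
$$
Since $0<\tau<1$, the series $\sum_jw_j$ converges uniformly, and
$$
\sum_j|w_j(x+t)-w_j(x)|\le C\sum_j\min\big(2^{-j\tau},\,t\,2^{j(1-\tau)}\big)\le Ct^\tau.
$$
By (3.5), all differentiated series converge uniformly on $[-\rho/4,\rho/4]$, with uniform bounds. This proves the asserted inequalities with $M_*$ in place of $M$.

It remains to truncate. Let $\zeta$ be even and infinitely differentiable, equal to one on $[-9\rho,9\rho]$, and supported in $[-10\rho,10\rho]$. Put $M=\zeta M_*$ and $R=M_*-M$. By (3.7), each derivative of $R$ is uniformly bounded. The same is then true of the differences
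$$
S*M_*-S*M=S*R\qquad\text{and}\qquad M_**M_*-M*M=(M_*+M)*R.
$$
This completes the proof. □

We now prepare the lower bounds. We use only densities $f$ on $(0,\infty)$. Then $X_j$ and $Y_j$ determine each other, and we may specify $g$ instead of $f$. Let $R_n$ be the square root of the minimax risk in Theorem 4.

We use Le Cam's two-point bound; see Tsybakov (2009, Theorem 2.2). If two members of $\mathcal F$ have chi-square divergence at most $1/n$, then their $n$-fold products have divergence at most $e-1$. In that case $R_n$ is at least an absolute positive constant times the distance between the two values of $p(z)$.

Put $m=\lfloor\alpha\rfloor+1$, and note that
$$
\mathcal N(w)\le C\max_{0\le l\le m}\|w^{(l)}\|. \tag{3.8}
$$
Take an infinitely differentiable density that is positive on $(0,1)$ and zero elsewhere, and dilate it by a large factor. By (3.8), we obtain a compactly supported smooth density $g_0$, positive on $(0,z]$, such that every translate of $p_0=g_0*g_0$ has norm $\mathcal N$ at most $L/2$. Let $c_0>0$ be the minimum of $g_0$ on $I=[z/2-12\rho,z/2+12\rho]=[z/50,49z/50]$.

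For a square-integrable $v$ with support in $[-12\rho,12\rho]$ and for $\varepsilon>0$, set
$$
g_v(y)=\pi_vg_0(y)+\varepsilon v(y-z/2),\qquad\pi_v=1-\varepsilon\int v(x)\,dx.
$$
This function integrates to one, and $p_v=g_v*g_v$ satisfies
$$
p_v(z+x)=\pi_v^2\,p_0(z+x)+2\varepsilon\pi_v\,g_0*v(z/2+x)+\varepsilon^2\,v*v(x). \tag{3.9}
$$
Suppose $v\ge-B$ and $\|v\|_1\le B$. If $\varepsilon B\le1/2$ and $\varepsilon(B+1)\le c_0/4$, then
$$
g_v(y)\ge g_0(y)/4+\varepsilon\big(1+v^+(y-z/2)\big)\mathbf 1_I(y), \tag{3.10}
$$
where $v^+$ is the positive part of $v$. In particular, $g_v$ is a density on $(0,\infty)$.

**Lemma 3** *Let $v_0$ and $v_1=v_0+D$ be square-integrable with support in $[-12\rho,12\rho]$. Suppose that, for $i=0,1$,*
$$
v_i\ge-B,\qquad\|v_i\|_1\le B,\qquad\mathcal N(v_i*v_i)\le B,\qquad n\int\frac{D^2(x)}{1+v_0^+(x)}\,dx\le B.
$$
*Set $\Delta=v_1*v_1(0)-v_0*v_0(0)$. Then $R_n\ge c|\Delta|-Cn^{-1/2}$, with positive constants that depend on $v_0$ and $v_1$ only through $B$.*

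*Proof.* By (3.8) and (3.9),
$$
\mathcal N(p_{v_i}(z+\cdot))\le(1+\varepsilon B)^2L/2+C\varepsilon.
$$
For small $\varepsilon$, both $g_{v_0}$ and $g_{v_1}$ therefore correspond to members of $\mathcal F$. The Cauchy–Schwarz inequality gives $\|D\|_1^2\le(24\rho+B)B/n$. By (3.10),
$$
\int\frac{(g_{v_1}-g_{v_0})^2}{g_{v_0}}\le8\varepsilon^2\|D\|_1^2+2\varepsilon\int\frac{D^2}{1+v_0^+}\le\frac1n
$$
for small $\varepsilon$. Fix such an $\varepsilon$, independently of $n$. By (3.9),
$$
|p_{v_1}(z)-p_{v_0}(z)|\ge\varepsilon^2|\Delta|-C\|D\|_1.
$$
Now apply the two-point bound. □

**Proof of Theorem 4.** A Taylor expansion bounds the bias by $Cb^\alpha$, uniformly over $\mathcal F$. By (2.1) and (2.2), the mean squared error is at most
$$
C\Big(b^{2\alpha}+\frac{V(b)}n+\frac1{n^2b}\Big).
$$
We always have $\alpha+\kappa\ge1/2$. For our bandwidth this implies $1/(n^2b)\le Cb^{-\kappa}/n$. The upper bound now follows from Proposition 1.

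For the lower bound we distinguish four cases. In the first three, $n^{-1/2}=o(r_n)$. It then suffices to verify the assumptions of Lemma 3 with $B$ independent of $n$, and to show that $\Delta\ge cr_n$. In these cases $M$ is the function that Proposition 3 associates with $S$. The bounds $v_i\ge-B$ and $\|v_i\|_1\le B$ will be clear from the definitions. We shall have $\gamma\le\tau$, and since $\delta\le\rho/4$, Proposition 3 gives
$$
\mathcal N(S*M)+\mathcal N(S*S+M*M)\le C. \tag{3.11}
$$
Because $\gamma\le\alpha$, scaling also gives
$$
\mathcal N\big(b^\alpha\,\varphi*\varphi(\cdot/b)\big)\le C,\qquad0<b\le1. \tag{3.12}
$$

*Case 1: $0\le\gamma<5/6$.* Take $\tau=\max(\gamma,1/2)$ and $\sigma=(2\tau+1)/4$, so that $\kappa=2-3\sigma$. Let $S$ be as in (2.3) with $b=n^{-1/(2\alpha+\kappa)}$, and set
$$
v_0=S+M,\qquad D=\eta S,\qquad\eta=b^{\alpha+1-2\sigma}.
$$
We have $\eta\le1$, because $2\sigma-1=\tau-1/2\le\alpha$. Furthermore,
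$$
v_0*v_0=S*S+M*M+2\,S*M
$$
and
$$
v_1*v_1-v_0*v_0=2\eta\,S*M+(2+\eta)\,b^\alpha\,\varphi*\varphi(\cdot/b).
$$
Thus $\mathcal N(v_i*v_i)\le C$ by (3.11) and (3.12). Since $S$ is even and $M$ is odd, $S*M(0)=0$. Hence $\Delta\ge2b^\alpha\|\varphi\|_2^2=2r_n\|\varphi\|_2^2$. Boundedness of $M$ gives $S\le C(1+v_0^+)$, and so
$$
\int\frac{D^2}{1+v_0^+}\le C\eta^2\|S\|_1=Cb^{2\alpha+2-3\sigma}=\frac Cn.
$$

*Case 2: $-1\le\gamma<0$.* Let $S$ be as in (2.3) with $\sigma=1/2$ and $b=n^{-1/(2\alpha+\kappa)}$. We replace it by two unequal peaks,
$$
S_+=2^{-1/2}b^{\gamma/2}S(\cdot-11\rho),\qquad S_-=2^{-1/2}b^{-\gamma/2}S(\cdot+11\rho).
$$
Both have $L_1$-norm at most one, and $2S_+*S_-=S*S=\varphi*\varphi(\cdot/b)$. Set
$$
v_i=S_++e_iS_-+M,\qquad e_i=1+ib^\alpha,\quad i=0,1.
$$
Then
$$
v_i*v_i=(S*S+M*M)+ib^\alpha\,\varphi*\varphi(\cdot/b)+Q_i,
$$
where
$$
Q_i=S_+*S_++e_i^2\,S_-*S_-+2(S_++e_iS_-)*M.
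$$
The function $Q_i$ vanishes on $(-3\rho/4,3\rho/4)$, and its last two terms are uniformly bounded. The integral of $S_+*S_+$ over an interval of length $t$ is at most $Cb^\gamma\min(t,b)\le Ct^{1+\gamma}$. Hence $\mathcal N(Q_i)\le C$, and (3.11) and (3.12) yield $\mathcal N(v_i*v_i)\le C$.

We have $\Delta=b^\alpha\|\varphi\|_2^2=r_n\|\varphi\|_2^2$. Finally, $D=b^\alpha S_-$ and $S_-\le C(1+v_0^+)$, so
$$
\int\frac{D^2}{1+v_0^+}\le Cb^{2\alpha}\|S_-\|_1\le Cb^{2\alpha+(1-\gamma)/2}=\frac Cn.
$$

*Case 3: $\gamma=5/6$.* Let $S$ be as in (2.4), with $J$ the integer part of $(\log_2n)/(2m+2)$. The summands of $S$ are nonnegative, and the cube of each has integral $\|\varphi\|_3^3$. Therefore
$$
\Lambda=\int S^3(x)\,dx\ge J\|\varphi\|_3^3. \tag{3.13}
$$
Set
$$
v_0=S+M,\qquad D=(n\Lambda)^{-1/2}S^2.
$$
Then $\mathcal N(v_0*v_0)\le C$ by (3.11). Since $\|S^{(l)}\|\le C_l2^{J(l+1/3)}$, the Leibniz rule and the choice of $J$ give
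$$
\|D^{(l)}\|\le Cn^{-1/2}2^{J(m+2/3)}\le C,\qquad0\le l\le m.
$$
By (3.8), the function $v_1*v_1-v_0*v_0=D*(2v_0+D)$ has bounded norm $\mathcal N$. As $D$ is even, $D*M(0)=0$. Thus
$$
\Delta\ge2\int D(x)S(x)\,dx=2\sqrt{\Lambda/n}\ge c\sqrt{\log n/n}.
$$
Finally, $S\le C(1+v_0^+)$ gives
$$
\int\frac{D^2}{1+v_0^+}\le\frac C{n\Lambda}\int S^3=\frac Cn.
$$

*Case 4: $\gamma>5/6$.* Consider the densities $\omega g_0+(1-\omega)g_0(\cdot-z)$ for $0\le\omega\le1$. Their convolution squares are mixtures of translates of $p_0$, so they correspond to members of $\mathcal F$. The value of the convolution square at $z$ is $\omega^2p_0(z)$, and $p_0(z)>0$. The chi-square divergence of the density with $\omega=(1+n^{-1/2})/2$ from that with $\omega=1/2$ is at most $1/n$. The two-point bound gives $R_n\ge cn^{-1/2}$. □

**Proof of Theorem 3.** Take $\alpha=\gamma$ and $\delta=\min(1,z/100)$. By (3.1), the class defined by $[p]_\gamma\le L$ lies between the classes $\mathcal F$ with constants $L$ and $1+3L$. Now apply Theorem 4. □

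**Proof of Theorem 2.** Let $S$ be as in (2.4) with $J=\infty$. It is square-integrable, and it is continuous except at zero. Take $v=S+M$ and $g=g_v$, with $\varepsilon$ so small that (3.10) holds. Then $g$ is a compactly supported density that is continuous except at $z/2$. Let $f$ be the density of $Y^{1/\nu}$, where $Y$ has density $g$.

By (3.9) and Proposition 3, $[p]_{5/6}$ is finite, and $p$ is infinitely differentiable on $(z-\rho/4,z+\rho/4)$. By (3.10), $g(y)\ge cS(y-z/2)$. Since $S$ is even, (3.13) with $J=\infty$ gives
$$
\int g(z-y)g^2(y)\,dy\ge c^3\int S^3(x)\,dx=\infty.
$$
As $b\to0$, we have $g*k_b(y)\to g(y)$ for every $y\ne z/2$. Hence $V(b)\to\infty$ by Fatou's lemma. On the other hand, $p*k_b(z)\to p(z)$. The terms in (2.1) are uncorrelated, so
$$
n\operatorname{Var}(\hat p_b(z))\ge4\big(V(b)-(p*k_b(z))^2\big)\to\infty.\qquad\square
$$
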